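# Testing general linear hypotheses with arbitrarily many latent factors: white noise equivalence and the sparse detection boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much information about a linear hypothesis survives in a Gaussian multivariate regression with an unknown, unstructured noise covariance. The ratio of dimension to sample size tends to a constant other than one, and the condition number is polynomially bounded. The number and strengths of the latent factors are otherwise arbitrary.

When the eigenvectors of the covariance are uniformly random and the squared signal norm is $o(\sqrt p)$, the problem is asymptotically equivalent, in Le Cam's sense, to a white Gaussian sequence model. The reduction uses one explicit shrinkage filter, and the order $\sqrt p$ cannot be improved in general.

For sparse alternatives with random support, we obtain the exact minimax detection boundary over all covariance matrices with a given spectrum. It is the Ingster–Donoho–Jin boundary divided by an explicit functional of the limiting sample spectrum. A test that uses no knowledge of the covariance attains it. The main tool is a convergence rate for nonlinear shrinkage that requires no regularity of the spectrum.

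**Keywords:** Asymptotic equivalence, Factor models, Higher criticism, Nonlinear shrinkage, Random matrix theory.

## 1 Introduction

Latent factors obscure the effects of observed predictors on a high-dimensional response. A few strong factors can be estimated and removed. When the factors are numerous or weak, the noise covariance cannot be estimated consistently, and it is unclear what an optimal analysis can achieve.

We study this question in the model

$$\mathbf Y=\mathbf B\mathbf X+\mathbf D\mathbf F+\sigma\mathbf E, \tag{1.1}$$

under the following structural assumptions.

(a) $\mathbf X$ is a known $m\times N$ matrix of rank $m<N$, and the $p\times m$ matrix $\mathbf B$ is unknown.

(b) The $p\times K$ loading matrix $\mathbf D$, the number $K<p$ and $\sigma>0$ are unknown.

(c) $\mathbf F$ and $\mathbf E$ are independent with i.i.d. standard normal entries.

The noise covariance $\Sigma=\mathbf D\mathbf D^T+\sigma^2I_p$ can thus be any positive definite matrix. For a given $m\times q$ matrix $\mathbf C$ of rank $q$, the hypothesis is

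$$H_0:\mathbf{BC}=0. \tag{1.2}$$

Li, Aue, Paul and Peng (2024) treat (1.2) for a fixed number of detectable spikes. They select a minimax member of a family of rotation-invariant tests. They leave aside optimality among all tests, as well as alternatives with coordinate structure such as sparsity. Bai and Saranadasa (1996), Li, Aue and Paul (2020) and Robinson and Latimer (2025) allow general spectra, again with rotation-invariant statistics. Even for $\Sigma=I_p$, such statistics cannot detect a signal of squared norm $o(\sqrt p)$, which is the range of sparse detection.

In that range the sharp boundary for white noise is due to Ingster (1997) and Donoho and Jin (2004). Hall and Jin (2010) showed that known correlation helps. For stationary noise, the boundary is divided by $\lim p^{-1}\operatorname{tr}\Sigma^{-1}$. Kotekal and Gao (2023) treat equicorrelated noise.

Methods that exploit an unknown correlation rely on structure that makes it estimable, such as a sparse inverse (Cai, Liu and Xia, 2014) or a few strong factors (Fan and Han, 2017). Without such structure, the closest results concern particular filters for a known signal direction (Reed, Mallett and Brennan, 1974), or optimality within the class of shrinkage filters (Robinson, Malinas and Hero, 2021).

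This paper proves optimality among all procedures. We assume throughout the proportional regime and the polynomial bound on the condition number stated in Section 3. There are three main results.

1. A smoothed version of Stein's shrinkage estimator approximates its oracle at mean squared rate $n^{-2/3}\log^4n$, uniformly in $\Sigma$ (Theorem 3.1).
2. For uniformly random eigenvectors and squared signal norm $o(\sqrt p)$, the filtered contrasts and the sample eigenvalues are asymptotically sufficient. They form a white noise model with an observable precision $\hat{\mathcal I}$ (Theorem 3.4).
3. For sparse signals with random support and the worst possible eigenvectors, the detection boundary is the white noise boundary divided by $\mathcal I=\lim\hat{\mathcal I}$ (Theorem 4.1). For bounded spectra with a nondegenerate limit, $\mathcal I$ is strictly smaller than the constant of Hall and Jin.

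Section 2 defines the procedure, Sections 3 and 4 state the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 Testing general linear hypothesis

### 2.1 Canonical form

Put $Q_N=\mathbf X^T(\mathbf X\mathbf X^T)^{-1}\mathbf C[\mathbf C^T(\mathbf X\mathbf X^T)^{-1}\mathbf C]^{-1/2}$. Let the columns of $Q_\perp$ be an orthonormal basis of the kernel of $\mathbf X$, and set $n=N-m+q$. Then

$$Y_0:=\mathbf Y[Q_N,Q_\perp]=[b,0]+\Sigma^{1/2}E,\qquad b=\mathbf{BC}[\mathbf C^T(\mathbf X\mathbf X^T)^{-1}\mathbf C]^{-1/2}, \tag{2.1}$$

where $E$ is a $p\times n$ standard Gaussian matrix. The hypothesis becomes $b=0$. The remaining $m-q$ rotated columns of $\mathbf Y$ have an unrestricted nuisance mean.

Let $S=Y_0Y_0^T/n$ be the residual covariance matrix of the *reduced* model. Denote its nonzero eigenvalues by $\lambda=(\lambda_i)_{i\le p\wedge n}$ and the corresponding eigenvectors by $u_i$. Write $\Omega=\Sigma^{-1}$. We use $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm.

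### 2.2 Regularized scores

Set $\kappa_n=|n-p|/n$ and $\eta=n^{-2/3}$, and define

$$A_n(z)=\frac1n\sum_j\frac{z}{z-\lambda_j},\qquad \hat e_i=\kappa_n+2\operatorname{Re}A_n\big(\lambda_i(1+\mathrm i\eta)\big),\qquad \hat\Omega=\sum_i\frac{\hat e_i}{\lambda_i}u_iu_i^T .$$

This is a variant of the smoothing of Stein's (1986) estimator proposed by Ledoit and Wolf (2022). The target of $\hat e_i$ is

$$e_i=\lambda_i\,u_i^T\Omega u_i .$$

The *scores*, their conditional null covariance and the *empirical information* are

$$\Xi=\hat\Omega\,\mathbf YQ_N\in\mathbb R^{p\times q},\qquad \Gamma=\hat\Omega S\hat\Omega,\qquad \hat{\mathcal I}=\frac1p\operatorname{tr}\Gamma=\frac1p\sum_i\frac{\hat e_i^2}{\lambda_i}. \tag{2.2}$$

No factor is estimated and no value of $K$ is selected.

## 3 Asymptotic analysis

The procedure is scale equivariant, so we take $\sigma=1$ and measure $b$ in units of $\sigma$. Write $\Sigma=O\Lambda O^T$ with $O$ orthogonal and $\Lambda=\operatorname{diag}(\ell_1\ge\dots\ge\ell_p)$.

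**A1** *Asymptotic regime:* $q$ is fixed and $p/n\to\gamma\in(0,\infty)\setminus\{1\}$.

**A2** *Polynomially bounded spikes:* $1\le\ell_j\le n^{c_0}$ for a fixed $c_0\geq1$.

**A3** *Limiting spectrum:* under $H_0$, the expectation of $n^{-1}\sum_i\delta_{\lambda_i}$ converges vaguely on $(0,\infty)$ to a measure $F$.

Condition **A3** depends on $\Lambda$ only and serves to define a limiting constant. It always holds along subsequences. It also holds whenever the spectral distribution of $\Sigma$ converges weakly (Silverstein, 1995). Below, $c$ and $C$ are positive constants that do not depend on $n$, $\Sigma$ or $b$.

### 3.1 Asymptotics of the shrinkage estimator

**Theorem 3.1** *Assume **A1**–**A2** and $b=0$. For every $\Sigma$, with probability at least $1-C/n$,*

$$\min_i\lambda_i\ge c,\qquad \|\Omega^{1/2}S\Omega^{1/2}\|\le C,\qquad \max_i|\hat e_i|\le C,\qquad \frac1p\sum_i(\hat e_i-e_i)^2\le Cn^{-2/3}\log^4n. \tag{3.1}$$

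Rates for nonlinear shrinkage have been derived from local laws under regularity conditions on the spectrum (Ding, Li and Yang, 2024; Lin and Pan, 2024; Robinson and Latimer, 2025). We do not claim to improve them in that setting. The point of (3.1) is that the rate is $o(n^{-1/2})$ with no condition on edges, gaps or the number of spikes.

**Theorem 3.2 (The information constant)** *Assume **A1**–**A3** and $b=0$. Let $A(z)=\int z(z-x)^{-1}dF(x)$. Then*

$$e(x)=|1-\gamma|+2\lim_{y\downarrow0}\operatorname{Re}A(x+\mathrm iy)$$

*exists for $F$-almost every $x$, and in probability*

$$\hat{\mathcal I}\longrightarrow\mathcal I:=\frac1\gamma\int\frac{e(x)^2}{x}\,dF(x). \tag{3.2}$$

*Moreover:*

*(i) If $K=o(n)$, then $\mathcal I=1$.*

*(ii) If $K/n\to k<\min(1,\gamma)$ and $\ell_K\to\infty$, then $\mathcal I=(1-k)(1-k/\gamma)$.*

*(iii) If $\ell_1$ is bounded and the spectral distribution of $\Sigma$ has a nondegenerate limit, then $\mathcal I<\lim p^{-1}\operatorname{tr}\Omega$.*

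The function $e(x)/x$ is the limiting oracle of Ledoit and Péché (2011) for the precision matrix. A functional of the same kind as (3.2) appears in matrix denoising (Troiani et al., 2022).

### 3.2 Representation under local alternatives

Fix any sequence $\delta_n=o(\sqrt p)$. Let $R=R(S)$ be a $p\times n$ matrix with $RR^T=S$.

**Proposition 3.3** *Assume **A1**–**A2**. Uniformly in $\Sigma$ and $|b|^2\le\delta_n$, the law of $(S,\mathbf YQ_N)$ is within $o(1)$ in total variation of the following law. The matrix $S$ has its null distribution, and*

$$\mathbf YQ_N=RG\,(G^TG/n)^{-1/2},\qquad G\mid S\sim \mathcal N(R^T\Omega b,\ I_{nq}).$$

Thus the scores are conditionally close to Gaussian, with mean $\hat\Omega S\Omega b$ and covariance $\Gamma\otimes I_q$.

### 3.3 Equivalence to white noise

In this subsection $O$ is Haar distributed and unobserved. This expresses the absence of information about the directions of the loadings. Consider two experiments, both indexed by all pairs $(b,\Lambda)$ that satisfy $|b|^2\le\delta_n$ and **A2**.

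- In $\mathcal E_n$ one observes $Y_0$.
- In $\mathcal F_n$ one observes $\lambda$, drawn from its null law, and $Z\mid\lambda\sim \mathcal N(\hat{\mathcal I}^{1/2}b,\ I_{pq})$.

**Theorem 3.4 (Asymptotic equivalence)** *Under **A1**–**A2**, the Le Cam distance between $\mathcal E_n$ and $\mathcal F_n$ tends to zero.*

*More precisely, let $W$ be an independent $q\times q$ standard Wishart matrix with $p$ degrees of freedom, and put $Z=\Xi(\Xi^T\Xi)^{-1/2}W^{1/2}$. Let $P_b$ be the law of $(Y_0,W)$ with $O$ integrated out. Under $P_0$, $Z$ is standard Gaussian and independent of $\lambda$, and*

$$\sup_{b,\Lambda}\ \mathbb E_0\left|\frac{dP_b}{dP_0}-\exp\Big\{\hat{\mathcal I}^{1/2}\langle b,Z\rangle-\tfrac12\hat{\mathcal I}|b|^2\Big\}\right|\longrightarrow0. \tag{3.3}$$

Every decision problem with bounded loss on this parameter space therefore reduces to white noise with a known variance. This covers global testing, multiple testing and support recovery, under any structural assumption on $b$. The reduction does not use $\Lambda$.

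**Proposition 3.5 (The radius is sharp)** *Assume **A1** and $q=1$. Let $K/n\to k\in(0,\min(1,\gamma))$ and $\ell_1=\dots=\ell_K=n$. If $\delta_n=h\sqrt p$ for a fixed $h>0$, the Le Cam distance between $\mathcal E_n$ and $\mathcal F_n$ stays bounded away from zero.*

## 4 Minimax detection of sparse alternatives

We return to an arbitrary deterministic $O$. Fix $\beta\in(1/2,1)$ and $r>0$. Under the alternative, the rows of $b$ are

$$b_j=\sqrt{2r\log p}\ \xi_j\,s_j,\qquad \xi_j\ \text{i.i.d. Bernoulli}(p^{-\beta}), \tag{4.1}$$

where the $s_j$ are arbitrary deterministic unit vectors in $\mathbb R^q$. The white noise boundary is

$$\rho(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\ (1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}$$

**Definition 4.1 (Risk)** *For a given $\Lambda$, the risk $\mathfrak R_n(\phi)$ of a test $\phi(\mathbf Y)$ is its largest Type I error plus its largest Type II error under (4.1). The suprema range over all $O$, all nuisance means and all $(s_j)$.*

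Let $\Xi_j$ be the $j$th row of $\Xi$. Put $Q(t)=\mathbb P(\chi^2_q>t)$ and $J=\{j:\Gamma_{jj}\ge\hat{\mathcal I}/\log p\}$. Define

$$\nu(t)=\#\{j\in J:|\Xi_j|^2>t\,\Gamma_{jj}\},\qquad \mathrm{HC}=\max_{t=1,\dots,\lceil2\log p\rceil}\frac{\nu(t)-|J|Q(t)}{\sqrt{1+pQ(t)}} .$$

Let $\phi_{\rm HC}$ reject when $\mathrm{HC}\ge\log^2p$. This test does not depend on $\Sigma$, $\beta$ or $r$.

**Theorem 4.1 (Minimax detection boundary)** *Assume **A1**–**A3**.*

*(i) If $r\mathcal I>\rho(\beta)$, then $\mathfrak R_n(\phi_{\rm HC})\to0$.*

*(ii) If $r\mathcal I<\rho(\beta)$, then $\inf_\phi\mathfrak R_n(\phi)\to1$, even when $\phi$ may depend on $\Lambda$, $\beta$ and $r$.*

By Theorem 3.2, any $o(n)$ factors leave the white noise boundary unchanged. A proportional number $K$ of strong factors raises it asymptotically by the factor $np/\{(n-K)(p-K)\}$. Formula (3.2) covers all other configurations.

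**Remark 4.1** Under $H_0$, the law of $Y_0$ is invariant under right multiplication by orthogonal matrices. The conditional null law of HC given $S$ is therefore known, as in Läuter (1996). Its quantiles give a test of exact finite-sample level for every $\Sigma$, with randomization at ties.

## 5 Discussion

For sparse detection, the cost of an unknown covariance is the single number $\mathcal I$, which can be estimated from the sample eigenvalues. Uniformly random eigenvectors are least favorable for this problem. Under that prior, the same number governs every bounded-loss problem with $|b|^2=o(\sqrt p)$.

The two main theorems randomize different objects. Theorem 3.4 allows any $b$ in the ball and averages over the eigenvectors. Theorem 4.1 allows any eigenvectors and averages over the support. Some restriction of this kind is needed, because a strong factor aligned with the signal can hide it.

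The proofs use Gaussianity throughout. They also use $\gamma\ne1$, to keep the nonzero sample eigenvalues away from zero. We make no claim outside these conditions.

## Supplementary material

We use four standard facts.

**(F1)** Under **A1**, the $p\wedge n$ singular values of $E/\sqrt n$ lie in $[c,C]$ with probability at least $1-Ce^{-cn}$.

**(F2)** If $f$ is $a$-Lipschitz on $SO(p)$ for the Frobenius norm, then $\mathbb Ee^{f-\mathbb Ef}\le e^{Ca^2/p}$ under Haar measure (Meckes, 2019).

**(F3)** For independent random signs $\epsilon_i$ and $|\theta|\,\|B\|\le c$, we have $\mathbb E\exp(\theta\sum_{i\ne j}B_{ij}\epsilon_i\epsilon_j)\le e^{C\theta^2|B|^2}$ (Rudelson and Vershynin, 2013).

**(F4)** Entrywise products satisfy $\|B\circ B'\|\le\|B\|\,\|B'\|$. If $B'$ is a correlation matrix, then $\|B\circ B'\|\le\|B\|$.

We also use that two probability densities $f,f'$ are at total variation distance $\mathbb E_{f'}(1-f/f')_+$. This distance vanishes if $f/f'\to1$ in $f'$-probability.

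### S.1 Proof of Theorem 3.1

We have $Y_0^TY_0\succeq E^TE$ and $\Omega^{1/2}S\Omega^{1/2}=EE^T/n$. Also $e_i=|Ev|^2/n$, where $v$ is the $i$th right singular vector of $Y_0$. On the event in (F1), therefore, $c\le\lambda_i\le Cn^{c_0}$ and $0\le e_i\le C$. We work on this event.

Put $d_i=u_i^T\Omega u_i$. With respect to Lebesgue measure for the ordered eigenvalues and the uniform measure for the frame $(u_i)$, the joint density is

$$f\propto\prod_{i<j}|\lambda_i-\lambda_j|\ \prod_i\lambda_i^{(|n-p|-1)/2}\ \exp\Big(-\frac n2\sum_i\lambda_id_i\Big).$$

For a fixed smooth injection $\tau$ of the sample space into itself, the ratio $(f\circ\tau)|\operatorname{Jac}\tau|/f$ has expectation at most one. Take $L=C\log n$ with $C$ large. By Markov's inequality and a union bound, with probability $1-O(1/n)$,

$$\log\{(f\circ\tau)|\operatorname{Jac}\tau|/f\}\le L \tag{S.1}$$

for all of the polynomially many maps $\tau$ used below.

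**Step 1: exchanging eigenvectors.** Let $\tau$ exchange $u_i$ and $u_j$. Then (S.1) reads

$$(\lambda_i-\lambda_j)(d_i-d_j)\le2L/n\qquad\text{for all }i,j. \tag{S.2}$$

**Step 2: moving eigenvalues.** This step is an exponentiated form of the Stein–Haff identity, or equivalently of the loop equation (Haff, 1979; Johansson, 1998).

For $x\in[c,Cn^{c_0}]$ put $z=x(1+\mathrm i\eta)$, $\chi(y)=z/(z-y)$ and $\chi_j=\chi(\lambda_j)$. Define

$$w_j(x)=-\eta\operatorname{Im}\chi_j=\frac{\eta^2x\lambda_j}{|z-\lambda_j|^2},\qquad \omega(x)=\sum_jw_j(x).$$

We have $|\chi|^2\le2/\eta^2$. Treating $\lambda_j<x/2$ and $\lambda_j\ge x/2$ separately gives $|\chi_j|^2\le8+4w_j/\eta^2$. Since $n\le\eta^{-2}$,

$$U:=n+\sum_j|\chi_j|^2\le C(1+\omega)/\eta^2 .$$

Let $\mathcal P$ denote either the real or the imaginary part. Let $\tau$ apply $y\mapsto y\{1+\varepsilon\mathcal P\chi(y)\}$ to each eigenvalue. The divided difference of $y\chi(y)$ at $y,y'$ is $\chi(y)\chi(y')$, so this map is increasing when $|\varepsilon|\le\eta^2/8$. The left side of (S.1) equals

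$$\sum_{i\le j}\log\{1+\varepsilon\mathcal P(\chi_i\chi_j)\}+\frac{|n-p|-1}2\sum_j\log(1+\varepsilon\mathcal P\chi_j)-\frac{n\varepsilon}2\sum_je_j\mathcal P\chi_j .$$

Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, this is at least

$$\frac{\varepsilon n^2}2\,\mathcal P\Big(A_n^2+\kappa_nA_n-\frac1n\sum_j\chi_je_j\Big)-C|\varepsilon|U-C\varepsilon^2U^2 .$$

Impose (S.1) for all $\varepsilon=\pm2^{-l}$ with $n^{-4}\le|\varepsilon|\le\eta^2/8$, and for $\log x$ in a grid of mesh $n^{-10}$. Then choose $|\varepsilon|$ of order $\eta^2/(1+\omega)$. This gives

$$\Big|A_n(z)^2+\kappa_nA_n(z)-\frac1n\sum_j\chi_je_j\Big|\le\frac{CL\{1+\omega(x)\}}{(n\eta)^2}. \tag{S.3}$$

The bound extends from the grid to all $x$, because $\partial\chi/\partial\log x=\chi-\chi^2=O(\eta^{-2})$.

Write $w_{ij}=w_j(\lambda_i)$ and $\omega_i=\omega(\lambda_i)$. Note that $\omega_i\ge w_{ii}=1$ and $\operatorname{Im}A_n=-\omega/(n\eta)$. The imaginary part of (S.3) at $x=\lambda_i$ yields

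$$\Big|\hat e_i-\sum_j\frac{w_{ij}}{\omega_i}e_j\Big|\le\frac{CL}{n\eta}. \tag{S.4}$$

In particular $|\hat e_i|\le C$.

**Step 3: counting eigenvalues.** Put $t_j=\log\lambda_j$. Let $M$ be the largest number of the $t_j$ in an interval of length $\eta$. From the definition of $w_{ij}$,

$$w_{ij}\le C\min\{1,\eta^2/(t_i-t_j)^2\},\qquad w_{ij}\ge c\ \text{ if }|t_i-t_j|\le\eta. \tag{S.5}$$

Take $x=\lambda_i$ with $t_i$ in a maximizing interval, and put $\mu=M/(n\eta)$. Then $cM\le\omega_i\le CM$, so $|A_n|\ge c\mu$.

Moreover $|\chi_j|\le C/(\eta+|t_i-t_j|)$ when $|t_i-t_j|\le1$, and $|\chi_j|\le C$ otherwise. Hence $n^{-1}\sum_j|\chi_j|\le C(1+\mu\log n)$. Now (S.3) gives $\mu^2\le C(1+\mu\log n)$, that is,

$$M\le Cn\eta\log n. \tag{S.6}$$

**Step 4: the smoothing bias.** If $u=t_i-t_j\in(0,1]$, then (S.2) gives

$$e_i\le \exp(u)\,e_j+\frac{2L}{n\{1-\exp(-u)\}}\le e_j+Cu+\frac{CL}{nu}.$$

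The final bound is trivial for $u>1$. So $g_i=Ct_i-e_i$ satisfies

$$g_i\ge g_j-\frac{CL}{n(t_i-t_j)}\qquad\text{whenever }t_i>t_j. \tag{S.7}$$

The $g_i$ lie in an interval of length $D=C\log n$.

Cover the range of the $t_j$ by $O(\eta^{-1}\log n)$ consecutive intervals $I_a$ of length $\eta$. Let $o_{a,l}$ be the oscillation of $g_j$ over the points in the window $I_a\cup\dots\cup I_{a+l-1}$.

Fix $l$ and $0<h\le D$. Consider windows with $o_{a,l}>h$ that are separated by gaps of at least $2CL/(nh)$. By (S.7), the maximum of $g$ increases by at least $h/2$ from each such window to the next. There are thus at most $3D/h$ of them. Selecting windows greedily from the left shows that

$$\#\{a:o_{a,l}>h\}\le\frac{3D}h\Big(l+1+\frac{2CL}{n\eta h}\Big).$$

Integrate this against $2h\,dh$ over $[1/n,D]$. The range $h<1/n$ contributes $o(1)$. We obtain $\sum_ao_{a,l}^2\le Cl\log^2n$.

Now let $t_i\in I_a$ and $t_j\in I_{a'}$, and put $l=|a-a'|+1$. Then

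$$w_{ij}\le C/l^2,\qquad (e_i-e_j)^2\le2o_{a\wedge a',l}^2+Cl^2\eta^2 .$$

By (S.5) we also have $\sum_{t_i\in I_a}1/\omega_i\le C$. Therefore

$$\sum_{i,j}\frac{w_{ij}}{\omega_i}(e_i-e_j)^2\le CM\Big(\sum_ll^{-2}\sum_ao_{a,l}^2+\log^2n\Big)\le CM\log^3n .$$

Jensen's inequality, (S.4) and (S.6) now give

$$\frac1p\sum_i(\hat e_i-e_i)^2\le C\eta\log^4n+\frac{CL^2}{(n\eta)^2}.$$

With $\eta=n^{-2/3}$, this is (3.1). ∎

We record a consequence. On the event (3.1),

$$\|S^{1/2}\Omega\|\le C,\qquad\|S^{1/2}\hat\Omega\|\le C. \tag{S.8}$$

### S.2 Proof of Theorem 3.2

By Theorem 3.1, it suffices to find the limit of $p^{-1}\sum_ie_i^2/\lambda_i$.

Replacing one column of $Y_0$ changes the eigenvalue counting function by at most one. By the Efron–Stein inequality, the convergence in **A3** therefore also holds in probability for the random measure.

For fixed nonreal $z$, Step 2 of Section S.1 with $\varepsilon=\pm1/n$ shows that the left side of (S.3) is $O_P(L/n)$. Passing to subsequences, we may assume that these convergences hold almost surely for a countable dense set of $z$. We may also assume that (S.2) and (F1) hold eventually.

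Let $\pi$ be a limit point of $n^{-1}\sum_i\delta_{(\lambda_i,e_i)}$ on the compact set $[c,\infty]\times[0,C]$. Then

$$A(z)^2+|1-\gamma|A(z)=\int\frac{z}{z-x}\,e\,d\pi(x,e). \tag{S.9}$$

The measure $F$ has no atoms. At an atom, the left side of (S.9) would grow like $(\operatorname{Im}z)^{-2}$, and the right side at most like $(\operatorname{Im}z)^{-1}$.

By (S.2), any two finite points in the support of $\pi$ satisfy $(x-x')(e/x-e'/x')\le0$. Such a set has more than one point above at most countably many $x$. So on $\{x<\infty\}$, $\pi$ is carried by the graph of a function $e(x)$.

The imaginary part of (S.9) expresses $|1-\gamma|+2\operatorname{Re}A(z)$ as the ratio of the Poisson integrals of $xe(x)\,dF$ and $x\,dF$. By the differentiation theorem for measures, this ratio tends to $e(x)$ for $F$-almost every $x$. This identifies $e(x)$, and (3.2) follows.

*(i)* By interlacing, $F$ is the same as for $\Sigma=I_p$. In that case $e_i=\lambda_i$, so $e(x)=x$ and $\mathcal I=1$.

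*(ii)* In the eigenbasis of $\Sigma$, split $Y_0$ into its first $K$ rows $Y_1$ and the remaining rows $Y_2$. With probability tending to one, the nonzero eigenvalues of $Y_1^TY_1$ exceed $cn\ell_K$, and $\|Y_2\|^2\le Cn$.

Let $\Pi$ project onto $\ker Y_1$. Let $\hat\Pi$ project onto the eigenvectors for the $n-K$ smallest eigenvalues of $Y_0^TY_0$. The Davis–Kahan theorem, together with $\Pi Y_1^T=0$ and $\|Y_0^TY_0\hat\Pi\|\le Cn$, gives

$$\|\hat\Pi-\Pi\|=O_P(1/\ell_K),\qquad \|\hat\Pi Y_0^TY_0\hat\Pi-\Pi Y_2^TY_2\Pi\|=O_P(n/\ell_K). \tag{S.10}$$

The top $K$ eigenvalues of $S$ diverge. Hence $F$ is the limit for a $(p-K)\times(n-K)$ standard Gaussian matrix, normalized by $n$. Since $|n-p|$ is unchanged, rescaling case (i) gives $e(x)=x$. Thus $\mathcal I=\gamma^{-1}\int x\,dF=(\gamma-k)(1-k)/\gamma$.

*(iii)* Let $m_{\pm}=\lim p^{-1}\operatorname{tr}\Sigma^{\pm1}$. Nondegeneracy gives $m_+m_->1$. The second moments of the Wishart law give

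$$\frac1{2p}\mathbb E|\Omega S-S\Omega|^2\to\gamma(m_+m_--1)>0 .$$

In an eigenbasis of $S$,

$$|\Omega S-S\Omega|^2=\sum_{i,j}(\lambda_i-\lambda_j)^2\Omega_{ij}^2\le2\|S\|\Big(\operatorname{tr}\Omega S\Omega-\sum_ie_i^2/\lambda_i\Big),$$

where the middle sum includes the zero eigenvalues. Divided by $p$, the last bracket tends to $m_--\mathcal I$ in probability. All moments of $\|S\|$ are bounded, so $m_--\mathcal I>0$. ∎

### S.3 Proof of Proposition 3.3

Under $b=0$ we may write $Y_0=\sqrt nRH$, where $H$ is Haar distributed on $O(n)$ and independent of $S$. Let $V$ consist of the first $q$ columns of $H$. Adjoin an independent $q\times q$ standard Wishart matrix $W'$ with $n$ degrees of freedom. Then $G=VW'^{1/2}$ is standard Gaussian and independent of $S$, and $\sqrt nV=G(G^TG/n)^{-1/2}$.

Put $a=R^T\Omega b$. Relative to this extended null law, the true and the approximating laws have densities

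$$f=\exp\{\sqrt n\langle a,V\rangle-\tfrac12\langle b,\Omega b\rangle\},\qquad f'=\exp\{\langle a,G\rangle-\tfrac12|a|^2\}.$$

We may assume $\delta_n\ge1$. Under $f'$ the matrix $S$ is central Wishart, so

$$|a|^2=\langle b,\Omega b\rangle+O_P(\delta_n/\sqrt n).$$

Also $G^TG/n=I_q+O_P(n^{-1/2})$ and $a^TG=O_P(\delta_n)$. Hence $\log(f/f')=O_P(\delta_n/\sqrt n)=o_P(1)$ under $f'$, uniformly in $\Sigma$ and $b$. ∎

### S.4 Proof of Theorem 3.4

Each $\hat e_i$ is an analytic function of $\lambda$ that is positive for widely separated eigenvalues. So $\hat e_i\ne0$ almost surely, and $\Xi$ has rank $q$.

Under $P_0$, rotating $Y_0$ on the left preserves its law and $\lambda$, and rotates $\Xi$. Hence $\mathcal U=\Xi(\Xi^T\Xi)^{-1/2}$ is uniform given $\lambda$. It follows that $Z$ is standard Gaussian and independent of $\lambda$. In particular, the exponential in (3.3) is a probability density, which we call $f^*$.

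We use the extended null law of Section S.3, now with $O$ random. By that section, it suffices to compare $f^*$ with the density obtained from $f'$ by integrating out $\Sigma$.

**Step 1: the unknown part of the mean is invisible.** Put

$$\hat a=R^T\hat\Omega b,\qquad d=a-\hat a,\qquad \hat f=\exp\{\langle\hat a,G\rangle-\tfrac12|\hat a|^2\}.$$

Let $\mathcal G$ be the event (3.1). It is invariant under simultaneous conjugation of $\Sigma$ and $S$. Under $f'$, the density of $G-\hat a$ given $S$, relative to a standard Gaussian matrix $g$, is at least

$$\psi(g)=\mathbb E\big[1_{\mathcal G}\,e^{\langle d,g\rangle-|d|^2/2}\,\big|\,S\big].$$

We have $\mathbb E\psi=\mathbb P(\mathcal G)\to1$. We bound the second moment by Ingster's method.

Let $\Sigma'$ be a conditionally independent copy of $\Sigma$ given $S$. Put $\Delta=\Omega-\hat\Omega$, $\Delta'=\Omega'-\hat\Omega$ and $\mathcal M=\Delta S\Delta'$. Then

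$$\mathbb E\psi^2=\mathbb E\big[1_{\mathcal G\cap\mathcal G'}\exp\langle b,\mathcal Mb\rangle\big].$$

The law of $(S,\Sigma,\Sigma')$ is conjugation invariant, and $\|\mathcal M\|\le C$ on $\mathcal G\cap\mathcal G'$ by (S.8). On $SO(p)$, the function $O_1\mapsto\langle b,O_1\mathcal MO_1^Tb\rangle$ is $C\delta_n$-Lipschitz with mean $|b|^2\operatorname{tr}\mathcal M/p$. So (F2) gives

$$\mathbb E\psi^2\le e^{C\delta_n^2/p}\ \mathbb E\big[1_{\mathcal G\cap\mathcal G'}\exp(|b|^2\operatorname{tr}\mathcal M/p)\big].$$

In a full eigenbasis of $S$, we have $\operatorname{tr}\mathcal M=\sum_{i,j}B_{ij}$ with $B=(S^{1/2}\Delta)\circ(S^{1/2}\Delta')$.

For the diagonal, (3.1) and the Cauchy–Schwarz inequality give

$$\Big|\sum_iB_{ii}\Big|=\Big|\sum_i\frac{(e_i-\hat e_i)(e'_i-\hat e_i)}{\lambda_i}\Big|\le Cp\,n^{-2/3}\log^4n .$$

For the other entries, conjugate $\Sigma'$ by independent random signs in this basis. This fixes $S$, so it preserves the conditional law of $\Sigma'$ and the event $\mathcal G'$. It replaces $B_{ij}$ by $\epsilon_i\epsilon_jB_{ij}$. By (F4) and (S.8), $\|B\|\le C$, and hence $|B|^2\le Cp$. Applying (F3) with $\theta=|b|^2/p$ yields

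$$\mathbb E\psi^2\le\exp\big(C\delta_n^2/p+C\delta_nn^{-2/3}\log^4n\big)\to1 .$$

Thus $\mathbb E|\psi-1|\to0$. After $\Sigma$ is integrated out, $f'$ is therefore within $o(1)$ of $\hat f$ in total variation.

**Step 2: comparing $\hat f$ with $f^*$.** All orders in this step are under $\hat f$. Then $S$ has its null law and $G\mid S\sim \mathcal N(\hat a,I)$. We may restrict to $\|\Gamma\|\le C$.

By (F2),

$$|\hat a|^2=\langle b,\Gamma b\rangle=\hat{\mathcal I}|b|^2+o_P(1).$$

As in Section S.3, $\langle\hat a,G\rangle=\sqrt n\langle\hat a,V\rangle+o_P(1)=\langle b,\Xi\rangle+o_P(1)$. It remains to show that

$$\langle b,\Xi\rangle-\hat{\mathcal I}^{1/2}\langle b,Z\rangle=\operatorname{tr}\Big[b^T\mathcal U\big\{(\Xi^T\Xi)^{1/2}-(\hat{\mathcal I}W)^{1/2}\big\}\Big]=o_P(1). \tag{S.11}$$

Recall that $\Xi=\hat\Omega RG(G^TG/n)^{-1/2}$. We have $\operatorname{tr}\Gamma^2\le Cp\hat{\mathcal I}$ and $\mathbb E(|\hat a|^2\mid\lambda)=\hat{\mathcal I}|b|^2$. Gaussian second moments then give

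$$\Xi^T\Xi=p\hat{\mathcal I}I_q+O_P\big((p\hat{\mathcal I})^{1/2}\big).$$

Both square roots in (S.11) therefore equal $(p\hat{\mathcal I})^{1/2}I_q+O_P(1)$.

Under the null law, $|b^T\mathcal U|>x|b|/\sqrt p$ has probability at most $Ce^{-cx^2}$. Also $\mathbb E_0[\hat f^2\,1\{\|\Gamma\|\le C\}]\le e^{C\delta_n}$. By the Cauchy–Schwarz inequality, $|b^T\mathcal U|=O_P(\delta_n/\sqrt p)$ under $\hat f$. This proves (S.11), and hence (3.3).

**Step 3: the two kernels.** Under $f^*$, the pair $(\lambda,Z)$ has exactly the law in $\mathcal F_n$. The conditional law of $Y_0$ given $(\lambda,Z)$ is its null conditional law.

That law does not depend on $\Lambda$ either. Indeed, under $P_0$ and given $\lambda$, the left and right singular frames of $Y_0$ are independent and uniform. Computing $(\lambda,Z)$ in one direction, and sampling from this conditional law in the other, gives the two required kernels. ∎

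### S.5 Proof of Proposition 3.5

Test $b=0$ at level $\alpha$ against $b$ uniform on the sphere $|b|^2=h\sqrt p$. Let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal law. In $\mathcal F_n$ the most powerful test is based on $\hat{\mathcal I}$ and $|Z|^2$. Its power tends to $\Phi(-z_\alpha+h\mathcal I/\sqrt2)$, where $\mathcal I=(1-k)(1-k/\gamma)$.

In $\mathcal E_n$, let $v$ be the first coordinate vector of $\mathbb R^n$, and use the statistic $|Y_0\hat\Pi v|^2/|\hat\Pi v|^2$. The bounds (S.10) remain valid, because $|b|=o(\sqrt n)$. Also $|\Pi v|^2\to1-k$ in probability. So the statistic equals $|Y_2\Pi v|^2/|\Pi v|^2+O_P(1)$.

Given $Y_1$, $O$ and $b$, this leading term is noncentral $\chi^2_{p-K}$. Its noncentrality is $|b_2|^2|\Pi v|^2=h\sqrt p\,\{\mathcal I+o_P(1)\}$, where $b_2$ is the component of $b$ orthogonal to the loadings. The limiting power is

$$\Phi\Big(-z_\alpha+\frac{h\mathcal I}{\sqrt{2(1-k/\gamma)}}\Big),$$

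which is strictly larger than the optimum in $\mathcal F_n$. ∎

### S.6 Proof of Theorem 4.1

Under (4.1), $|b|^2\le\delta_n:=p^{1-\beta}\log^2p=o(\sqrt p)$ with probability tending to one.

**Lower bound.** Fix $(s_j)$ and give $O$ the Haar prior. Given $\Sigma$, draw the nuisance mean columns independently from $\mathcal N(0,n^{c_0}I_p-\Sigma)$. The nuisance columns of the data then have a fixed law and are independent of $Y_0$.

By Theorem 3.4, it suffices to consider $\mathcal F_n$. Choose $r'$ with $r\mathcal I<r'<\rho(\beta)$. By Theorem 3.2, $r\hat{\mathcal I}\le r'$ with probability tending to one. On that event the observation is a randomization of $p$ independent variables with law

$$\mathcal N(0,1)\qquad\text{or}\qquad(1-p^{-\beta})\mathcal N(0,1)+p^{-\beta}\mathcal N(\sqrt{2r'\log p},1).$$

For $r'<\rho(\beta)$, the total variation distance between these two product laws tends to zero (Ingster, 1997; Donoho and Jin, 2004). This proves (ii).

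**Upper bound.** Here $\mathcal I>0$. Fix $O$ and $(s_j)$. All bounds below are uniform in them.

*Reduction to Gaussian scores.* By Proposition 3.3, we may take $S$ to have its null law and to be independent of $b$. We may also take

$$\Xi=\Xi^\circ(G^TG/n)^{-1/2},\qquad \Xi^\circ\mid S,b\sim \mathcal N(Tb,\ \Gamma\otimes I_q),\qquad T=\hat\Omega S\Omega .$$

By (S.8), $\|T\|$ and $\|\Gamma\|$ are bounded with probability tending to one. By Theorems 3.1 and 3.2, both $p^{-1}\operatorname{tr}\Gamma$ and $p^{-1}\operatorname{tr}T=p^{-1}\sum_i\hat e_ie_i/\lambda_i$ tend to $\mathcal I$.

Let $\nu^\circ(t)$ be the count computed from $\Xi^\circ$, and put $\varepsilon=p^{-1/2}\log p$. With probability tending to one,

$$\nu^\circ(t(1+\varepsilon))\le\nu(t)\le\nu^\circ(t(1-\varepsilon))\qquad\text{for all }t .$$

On the grid defining HC,

$$p\,|Q(t(1\pm\varepsilon))-Q(t)|\le Cp\varepsilon tQ(t)\le C\log p\,\sqrt{pQ(t)}.$$

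Replacing $\nu$ by these two bounds therefore shifts the standardized mean by only $O(\log p)$.

*Variance of the counts.* The correlation matrix of $\Gamma$ restricted to $J$ has norm at most $C\log p$. By (F4), so does each of its entrywise powers. Expand each indicator in Hermite polynomials of the centered, standardized row. The terms of degree $l$ are correlated through the $l$th entrywise power, so

$$\operatorname{Var}\{\nu^\circ(t)\mid S,b\}\le C\log p\ \mathbb E\{\nu^\circ(t)\mid S,b\}. \tag{S.12}$$

Under $H_0$ the conditional mean is $|J|Q(t)$. Chebyshev's inequality and a union bound over the grid give a Type I error of $O(\log^{-2}p)+o(1)$.

*A positive fraction of the coordinates is efficient.* Choose $0<\mathcal I_1<\mathcal I_2<\mathcal I$ with $r_1=r\mathcal I_1>\rho(\beta)$. The numbers $2T_{jj}-\Gamma_{jj}$ are bounded, and their average tends to $\mathcal I$. So at least $cp$ of them exceed $\mathcal I_2$. For each such $j$,

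$$T_{jj}^2/\Gamma_{jj}\ge2T_{jj}-\Gamma_{jj}\ge\mathcal I_2 .$$

Also $\mathcal I_2^2/4\le T_{jj}^2\le\Gamma_{jj}(\Omega S\Omega)_{jj}\le C\Gamma_{jj}$. Hence $\Gamma_{jj}\ge c$, and $j\in J$.

Given $S$, the sum $\sum_{l\ne j}T_{jl}b_l$ is independent of $\xi_j$. Its second moment is at most $C(p^{-\beta}+p^{1-2\beta})\log p=o(1)$. By Markov's inequality, with probability tending to one, at least $cp^{1-\beta}$ indices $j\in J$ satisfy

$$|(Tb)_j|^2/\Gamma_{jj}\ge2r_1\log p .$$

*Power.* Put $\vartheta=\min(1,4r_1)$ and $t=\lceil2\vartheta\log p\rceil$, and let $t'=t(1+\varepsilon)$. Both $Q(t)$ and $Q(t')$ equal $p^{-\vartheta+o(1)}$.

Every index in $J$ exceeds the threshold $t'$ with probability at least $Q(t')$. The indices just found do so with probability at least $p^{-(\sqrt\vartheta-\sqrt{r_1})_+^2+o(1)}$. Hence

$$\mathcal D:=\mathbb E\{\nu^\circ(t')\mid S,b\}-|J|Q(t')\ge p^{\,1-\beta-(\sqrt\vartheta-\sqrt{r_1})_+^2+o(1)} .$$

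This exponent exceeds $(1-\vartheta)/2$. If $r_1\le1/4$, the difference is $r_1-(\beta-1/2)$. If $r_1>1/4$, it is $1-\beta-(1-\sqrt{r_1})_+^2$. Both are positive because $r_1>\rho(\beta)$.

Thus $\mathcal D\ge p^c\sqrt{1+pQ(t)}$. By (S.12), $\nu^\circ(t')-|J|Q(t')\ge\mathcal D/2$ with probability tending to one. On that event $\mathrm{HC}\ge p^c/2-C\log p>\log^2p$ for large $p$. This proves (i). ∎
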